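# The Sharp Time-Scale Separation for Distributed Time-Varying Coverage by Large Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a large team of robots must communicate to keep its coverage cost near the global minimum while the density changes. The $n$ robots are points with identifiers, a common clock and frame, and speed limit $v$. They move in a convex body in $\mathbb R^d$, $d\ge2$, and talk to their Delaunay neighbors every $\epsilon$ time units. The densities are log-Lipschitz with a fixed constant. We first show that a centralized planner can stay within a factor $1+o(1)$ of the minimum, as $n\to\infty$, exactly when the optimal distribution of robots moves at speed at most $v$ in the $\infty$-Wasserstein metric. We then prove that distributed laws can do the same, in steady state and uniformly over these densities, if and only if $\epsilon=o(n^{-2/(d(d+2))})$. In the plane the threshold is $n^{1/4}$ rounds per unit time, whereas laws that keep every Voronoi cell of optimal size need more than order $n^{1/2}$. The optimal laws open travelling holes in the formation, across which messages jump. When $\epsilon\to0$ and the robots are at least twice as fast as the density, we also find the optimal limiting excess cost up to constant factors.

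## I. Introduction

In coverage control, mobile agents spread over a region so that important locations have an agent nearby. When importance changes in one place, the best allocation of agents changes everywhere, and the news has to cross the network. Bao, Cortés and Martínez [1] showed that a distributed law can imitate a centralized one if communication runs on a sufficiently fast time scale $\epsilon$. Their theorem does not say how small $\epsilon$ must be, or what any other law could achieve with the same communication. In this paper, we find the necessary and sufficient time scale for large teams, with the global minimum of the coverage cost as the benchmark.

*Background.* For static densities, Lloyd's law is distributed over the Delaunay graph and converges to the centroidal configurations [2]. Lee, Diaz-Mercado and Egerstedt [3] track such configurations under time-varying densities by inverting $I-\partial c/\partial p$, where $c$ lists the Voronoi centroids. The work [1] replaces the inversion by a fast distributed dynamics. Both assume that this matrix stays invertible, and both follow critical points, which need not be minima. Other decentralized designs restrict the evolution of the density [4], or assume that a known diffeomorphism generates it [5]. In numerical fluid dynamics, Després and Geshkovski [6] use Lloyd feedback to keep the cost of transported particles within a constant factor of optimal.

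The complexity of coordination laws was formalized in [7], whose synchronous model we adapt. Leonard and Olshevsky [8] solve a static coverage problem on the line in a linear number of rounds. The speed of information among randomly moving nodes is studied in [9]. In our setting the agents shape their own communication graph, and pay for doing so in coverage cost. We know of no earlier lower bound on the communication rate for this problem.

Our proofs use Zador's asymptotic theory of quantization [10], the indistinguishability method of distributed computing [11], message ferries [12], and the standard smoothing of continuity equations [13].

*Statement of Contributions.* We consider speed-limited point agents, log-Lipschitz densities on a convex body in dimension $d\ge2$, and the limit $n\to\infty$. We first characterize the densities that a centralized planner, knowing the future, can cover with vanishing relative excess cost. Our main result is that 1-hop distributed laws achieve this in steady state, uniformly over all such densities with a given Lipschitz bound, if and only if
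$$\epsilon\, n^{2/(d(d+2))}\to0 .$$
No invertibility assumption is needed, and the initial configuration is arbitrary. If $\epsilon\to0$ and the speed limit $v$ is at least twice the speed of the density, the optimal limiting excess has order
$$\min\Big\{v^{-2},\ \big(\epsilon^{d+2}n^{2/d}/v\big)^{2/(d+5)}\Big\}.$$
The lower bound covers all deterministic laws, with unlimited memory and message size. The matching laws use messages whose length, counted in density samples, is independent of $n$ for each fixed accuracy. They rely on identifiers, a common clock and frame, and unrestricted local computation. Collision avoidance is not modeled.

## II. Preliminaries

Here we fix notation and collect the results we use. Let $Q\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior and diameter $D$. We fix $L,w>0$, which will bound the variation of the density. The letter $C$ denotes positive constants depending only on $Q,L,w$, and $o(1)$ refers to $n\to\infty$.

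*Voronoi Cells and Delaunay Routing.* By convexity, the open ball $\mathbb B(q,r)$ satisfies
$$|Q\cap\mathbb B(q,r)|\ge|Q|(r/D)^d,\qquad q\in Q,\quad 0<r\le D. \tag{1}$$
An *$r$-net* is a maximal $r$-separated subset of $Q$. Every point of $Q$ is within $r$ of it, and for $r\le 2D$ it has at most $(2D/r)^d$ points, by (1).

For $p\in Q^n$, let $\operatorname{dist}(q,p)=\min_i\|q-p_i\|$ and
$$V_i(p)=\{q\in Q:\|q-p_i\|=\operatorname{dist}(q,p)\}.$$
Two agents are *Delaunay neighbors* if their cells intersect. Agents at the same position share a cell and are neighbors. We use the greedy routing property (cf. [14]):
$$q\in Q\setminus V_i\ \Longrightarrow\ \|q-p_j\|<\|q-p_i\|\ \text{ for some neighbor $j$ of $i$}. \tag{2}$$
To see this, take the last point $y$ of $V_i$ on the segment from $p_i$ to $q$. Some agent $j$ ties with $i$ at $y$ and is closer just beyond $y$. It is a neighbor, and it remains closer at $q$ because $\|x-p_j\|^2-\|x-p_i\|^2$ is affine in $x$.

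By (2), the neighbors of $i$ determine $V_i$. Iterating (2) shows that the hop distance from $i$ to $j$ is at most the number of agents within distance $\|p_i-p_j\|$ of $p_j$.

*Optimal Quantization.* For a continuous $\phi:Q\to\mathbb R_{>0}$, define the cost, its minimum, and the *excess* by
$$H(p,\phi)=\int_Q\operatorname{dist}(q,p)^2\phi(q)\,dq,\qquad H_n^*(\phi)=\min_{p\in Q^n}H(p,\phi),\qquad e(p,\phi)=\frac{H(p,\phi)}{H_n^*(\phi)}-1 .$$
Let $\rho_\phi$ be the probability density proportional to $\phi^{d/(d+2)}$.

**Theorem II.1** (Zador's theorem and the optimal point density [10, Thms. 6.2 and 7.5]). *There is $Z>0$, depending only on $d$, such that*
$$n^{2/d}H_n^*(\phi)\to Z\Big(\int_Q\phi^{d/(d+2)}\Big)^{1+2/d}.$$
*If $p^n\in Q^n$ and $e(p^n,\phi)\to0$, then $\frac1n\sum_i\delta_{p_i^n}$ converges weakly to $\rho_\phi$.*

Let $\mathcal K$ be the set of probability densities on $Q$ with $L$-Lipschitz logarithm. It is convex and compact in the uniform norm, and its members take values in $[1/C,C]$. Put
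$$G_n(p,\rho)=Z^{-1}n^{2/d}H(p,\rho^{1+2/d}).$$
Replacing $\rho$ by $\rho'$ changes $G_n$ by a factor $1+O(\|\rho-\rho'\|_\infty)$. Compactness and Theorem II.1 therefore give
$$1+e(p,\phi)=(1+o(1))\,G_n(p,\rho_\phi), \tag{3}$$
uniformly over $p\in Q^n$ and $\rho_\phi\in\mathcal K$.

*Transport Distance.* The distance $W_\infty(\mu,\nu)$ is the least $r$ for which $\mu$ and $\nu$ have a coupling supported on $\{\|x-y\|\le r\}$. By Strassen's theorem [15], $W_\infty(\mu,\nu)\le r$ if and only if $\mu(A)\le\nu(A^r)$ for every closed $A$, where $A^r$ is the closed $r$-neighborhood of $A$.

On a bounded connected Lipschitz domain, $W_\infty$ is at most a constant times the uniform distance, for probability densities with fixed positive upper and lower bounds [16, Thm. 1.2]. In particular,
$$W_\infty(\rho,\rho')\le C\|\rho-\rho'\|_\infty,\qquad\rho,\rho'\in\mathcal K. \tag{4}$$

## III. Problem Statement

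This section specifies the densities, the admissible laws, and the measure of performance. Write $\phi_t=\phi(\cdot,t)$ and $\rho_t=\rho_{\phi_t}$. Let $\mathcal D$ be the class of $\phi:Q\times\mathbb R_{\ge0}\to\mathbb R_{>0}$ with
$$|\log\phi(q,t)-\log\phi(q',t')|\le L(\|q-q'\|+|t-t'|), \tag{5}$$
$$W_\infty(\rho_t,\rho_{t'})\le w|t-t'|. \tag{6}$$
Condition (5) gives $\rho_t\in\mathcal K$ and $\|\rho_t-\rho_{t'}\|_\infty\le C|t-t'|$. By (4), it implies (6) for some finite speed. Condition (6) only names a bound on that speed.

Agents know the parameters of the problem, their own identifiers, and a common clock and coordinate frame. They interact in *rounds* at the times $k\epsilon$, $k\ge0$. A *distributed law* is a deterministic rule under which, at each round $t$, agent $i$:

1. sends its neighbors a message computed from its identifier, its position, and its record of earlier rounds;
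2. records its position, its cell $V_i$, the values of $\phi$ on $V_i\times[0,t]$, and the positions and messages of its neighbors;
3. uses its record to choose a path in $Q$, of speed at most $v$, until the next round.

The parameter $\epsilon$ plays the role of the perturbation parameter in [1]. Define
$$\mathcal E_n^{\rm av}=\inf_{\text{laws}}\ \sup_{\phi\in\mathcal D,\ p(0)}\ \limsup_{T\to\infty}\frac1T\int_0^Te(p(t),\phi_t)\,dt,$$
$$\mathcal E_n^{\max}=\inf_{\text{laws}}\ \sup_{\phi\in\mathcal D,\ p(0)}\ \limsup_{t\to\infty}e(p(t),\phi_t),$$
so that $\mathcal E_n^{\rm av}\le\mathcal E_n^{\max}$.

Small excess also implies approximate centroid tracking. For distinct agents with cell masses $m_i$ and centroids $c_i$, moving everyone to their centroids shows that $\sum_i m_i\|p_i-c_i\|^2\le e\,H_n^*$.

Our goal is to find the limiting behavior of $\mathcal E_n^{\rm av}$ and $\mathcal E_n^{\max}$ when $v$ is fixed and $\epsilon=\epsilon_n$. Passing to a subsequence if needed, set
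$$\gamma=\frac2{d(d+2)},\qquad\lambda=\lim_{n\to\infty}\epsilon_nn^\gamma\in[0,\infty],\qquad\Delta=\min\Big\{v^{-2},\big(\lambda^{d+2}/v\big)^{2/(d+5)}\Big\}. \tag{7}$$

## IV. Centralized Coverage with Bounded Speed

In this section we set communication aside. Carrying a good configuration along a flow shears its local pattern and destroys optimality. We avoid this by translating small blocks rigidly, while a thin front sweeps across each block and rebuilds the pattern.

**Proposition IV.1.** *For each $\eta\in(0,1)$ there are $s,\beta\in(0,\eta)$, $w'\in(0,w)$ and $K<\infty$ such that, for all large $n$, there is a map $X:\mathcal K\to Q^n$ with the following properties.*

*(i) Every ball of radius $n^{-1/d}$ contains at most $K$ agents of $X(\mu)$.*

*(ii) If $W_\infty(\mu,\mu')\le(w+\beta)s$, there is a path $x:[0,s]\to Q^n$ from $X(\mu)$ to a permutation of $X(\mu')$. It is constant on $[0,\beta s]$, every agent has speed at most $w'$, and for all $t$, $q\in Q$ and $\rho\in\mathcal K$,*
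$$\operatorname{dist}(q,x(t))\le Kn^{-1/d},\qquad G_n(x(t),\rho)\le1+\eta+C\|\mu-\rho\|_\infty^2 . \tag{8}$$

*Proof.* Place the origin in the interior of $Q$. We first choose a large integer $M$, and put $\theta=1/M$ and $\xi=\sqrt\theta$. We then choose small $\zeta$ and $\beta$, then a small $s$, and finally a large $n$. Constants $C'$ may depend on $\theta$ and $\zeta$, but not on $s$ or $n$. All estimates are uniform over $\mathcal K$.

*Step 1: smoothing.* Let $k$ be the probability density on $\mathbb R^d$ proportional to $\exp(-\|z\|/\zeta)$, and set
$$\tilde\mu(z)=\int k(z-(1-\theta)x)\,\mu(x)\,dx .$$
Then $\log\tilde\mu$ is $1/\zeta$-Lipschitz, and $1/C'\le\tilde\mu\le C'$ on $Q$. The ball of radius $\theta/C$ about any point of $(1-2\theta)Q$ lies in $(1-\theta)Q$. Choose $\zeta$ so that $k$ has mass at least $1-\theta$ within that radius. Since $\log\mu$ is Lipschitz,
$$\tilde\mu\ge(1-C\theta)\mu\quad\text{on }(1-2\theta)Q. \tag{9}$$

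Let $\pi$ couple $\mu$ and $\mu'$ with displacement at most $(w+\beta)s$, and put $a=(1-\theta)(w+\beta)s$. For $u\in[0,1]$, let
$$k_u(z;x,y)=k\big(z-(1-\theta)(x+u(y-x))\big),$$
$$\mu_u(z)=\int k_u\,d\pi,\qquad f_u(z)=\frac{1-\theta}{\mu_u(z)}\int(y-x)\,k_u\,d\pi .$$
Then $\partial_u\mu_u+\operatorname{div}(\mu_uf_u)=0$ and $\|f_u\|\le a$. Since $\|\nabla k\|\le k/\zeta$, the field $f_u$ is $2a/\zeta$-Lipschitz. Its time-one flow $\Phi$ therefore pushes $\tilde\mu$ to $\tilde\mu'$ [13, Sec. 8.1]. For small $s$,
$$\|\Phi(z)-z\|\le a,\qquad\operatorname{Lip}(\Phi-\mathrm{id})\le C's,\qquad\tilde\mu'\ge\exp(-a/\zeta)\,\tilde\mu . \tag{10}$$

*Step 2: the configurations.* Apply Theorem II.1 to the uniform density on a cube, and repeat a near-optimal set of interior points periodically. After rescaling, this gives a periodic set $\Lambda$ with one point per unit volume. The mean squared distance from a period cube to its own points is at most $(1+\xi)Z$. Write $\Lambda_r=(nr)^{-1/d}\Lambda$.

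Station at most $\xi n$ agents permanently on a $2D(\xi n)^{-1/d}$-net. These *guards* ensure the first bound in (8). There remain $N\ge(1-\xi)n$ agents.

Let $\Pi$ be the projection onto $Q$, and let $\nu$ be the image of $\tilde\mu$ under $\Pi$. Tile space by half-open cubes $F$ of side $s^2$. To each cube with $\nu(F)>0$, assign $n_F$ agents, where $\sum_F n_F=N$ and $|n_F-N\nu(F)|\le1$. If $F\subset Q$, use them first to occupy
$$F\cap\Lambda_{r_F},\qquad r_F=(1-2\xi)\inf_F\tilde\mu .$$
This set has $(1+o(1))nr_F|F|\le n_F$ points. For every $F$, put the agents not yet placed on a separated set in $Q\cap\mathbb B(q_F,s^2)$, where $q_F\in F\cap Q$. By (1), the separation can be a fixed multiple of $n^{-1/d}$.

This defines $X(\mu)$. Property (i) holds because the number of cubes does not depend on $n$.

*Step 3: matching.* Rescaling $\nu$ on each cube to have mass $n_F/N$ changes it by $o(1)$ in total variation. By Lemma A.1, the empirical measure of the $N$ agents is then within $Cs^2$ of $\nu$ in $W_\infty$. The same holds for $\mu'$.

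Glue the two resulting couplings to the image of $\tilde\mu$ under $(\Pi,\Pi\circ\Phi)$. This couples two uniform measures on $N$ agents. By Birkhoff's theorem, its support contains a perfect matching. We can thus label the non-guard positions $x_i$ of $X(\mu)$ and $y_i$ of $X(\mu')$ so that, for some $z_i\in\mathbb R^d$,
$$\|x_i-\Pi z_i\|\le Cs^2,\qquad\|y_i-\Pi\Phi(z_i)\|\le Cs^2 .$$
In particular, $\|y_i-x_i\|\le a+Cs^2$.

A *block* is a half-open grid cube of side $s$ contained in $(1-3\theta)Q$. For a block $B$ with center $z_B$, let $h_B=\Phi(z_B)-z_B$. If $x_i$ is within $3a$ of $B$, then $\Pi z_i\in(1-2\theta)Q$. Hence $\Pi z_i=z_i$ and $\Phi(z_i)\in Q$. From (10), for small $s$,
$$\|y_i-x_i-h_B\|\le C's^2<\theta^2s\qquad\text{whenever }\operatorname{dist}(x_i,B)\le3a. \tag{11}$$

*Step 4: motion.* Cut each block into parallel slabs $B_1,\dots,B_M$ of width $\theta s$. Put
$$u=\frac{(t-\beta s)_+}{(1-\beta)s},\qquad\chi_m(u)=\min\{1,(Mu-m+1)_+\}.$$
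An agent with $x_i\in B_m$ follows
$$x_i(t)=x_i+u\,h_B+\chi_m(u)\,(y_i-x_i-h_B). \tag{12}$$
The other non-guard agents follow $x_i+u(y_i-x_i)$. All agents stay in $Q$. Their speeds are at most
$$w'=\frac{(1-\theta)(w+\beta)+C's}{1-\beta},$$
which is less than $w$ for small $\beta$ and $s$.

*Step 5: cost.* Fix $t$. In each block, all slabs but at most one have $\chi_m(u)\in\{0,1\}$. For such a slab, let $B_m^-$ be the slab with a margin of width $\theta^2s$ removed. Call $B_m^-+uh_B$ a *good box*.

The good boxes lie in $(1-2\theta)Q$ and are disjoint. Indeed, boxes from different blocks $B,B'$ could meet only if $\|z_B-z_{B'}\|\le Cs$. Then (10) gives $\|h_B-h_{B'}\|\le C's^2$, which is less than the margin. Counting volumes, the good boxes cover all of $Q$ except a set of volume at most $C\theta$.

If $\chi_m(u)=0$, the good box contains the corresponding part of $X(\mu)+uh_B$, guards aside. Suppose that $\chi_m(u)=1$ and $y_i\in B_m^-+h_B$. Then $\operatorname{dist}(x_i,B)\le3a$, so (11) gives $x_i\in B_m$. By (12), $x_i(t)=y_i-(1-u)h_B$. The good box thus contains the corresponding part of $X(\mu')-(1-u)h_B$.

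In both cases, the translated cubes $F$ cut the good box into a number of boxes that is bounded independently of $n$. In each of these, the agents occupy a translate of some $\Lambda_r$. By (9), (10) and the Lipschitz bound on $\log\tilde\mu$, we have $r\ge(1-C\xi)\mu$ throughout that box. Whole period cubes fill these boxes up to a total volume $o(1)$.

On the rest of $Q$, the guards give $n^{2/d}\operatorname{dist}(q,x(t))^2\le C/\xi$. Therefore
$$G_n(x(t),\rho)\le(1+C\xi)\int_Q\rho\,(\mu/\rho)^{-2/d}+C\theta/\xi+o(1).$$
Expand the integrand at $\mu/\rho=1$. The linear term integrates to zero, so the integral is at most $1+C\|\mu-\rho\|_\infty^2$. Since $\theta/\xi=\xi$, a large $M$ gives (8). ∎

The proposition identifies the exact speed that a centralized team needs.

**Theorem IV.2.** *Let $\phi$ satisfy (5) on a compact time interval $I$, and let $v>0$. There are trajectories $p^n:I\to Q^n$ with agent speeds at most $v$ and $\max_{t\in I}e(p^n(t),\phi_t)\to0$ if and only if $W_\infty(\rho_t,\rho_{t'})\le v|t-t'|$ for all $t,t'\in I$.*

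*Proof.* Given such trajectories, the measures $\frac1n\sum_i\delta_{(p_i^n(t),p_i^n(t'))}$ are supported on $\{\|x-y\|\le v|t-t'|\}$. By Theorem II.1, any weak limit couples $\rho_t$ and $\rho_{t'}$. This proves necessity.

Conversely, extend $\rho_t$ by constants outside $I$. Apply Proposition IV.1 with $w=v$ to the consecutive densities $\rho_{ms}$, and concatenate the paths. By (3) and (8), the excess is at most $C\eta+o(1)$. Let $\eta\to0$ slowly with $n$. ∎

## V. Lower Bound on the Communication Rate

We now show that distributed laws must pay for slow communication. Near-optimality forces the right number of agents into each region, so news must travel quickly. It also limits the size of the holes in the formation, and hence the length of Delaunay edges. The next lemma quantifies both effects.

Choose coordinates so that the first coordinate $q^{(1)}$ ranges over $[0,D]$ on $Q$. Let
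$$S=\{q\in Q:q^{(1)}\le D/3\},\qquad A=\{q\in Q:q^{(1)}>2D/3\},$$
and let $\alpha(p)$ be the fraction of agents in $A$.

**Lemma V.1.** *Fix $\delta\in(0,1]$ and put $R_n=2D(\delta n)^{-1/d}$. For large $n$, uniformly over $p\in Q^n$ and $\rho_\phi\in\mathcal K$,*
$$e(p,\phi)\ge\frac1{2d}\big(\alpha(p)-\rho_\phi(A)\big)^2-o(1), \tag{13}$$
$$\int_Q\big(\operatorname{dist}(q,p)-R_n\big)_+^2\,dq\le C\big(e(p,\phi)+\delta\big)n^{-2/d}. \tag{14}$$

*Proof.* For (13), compactness reduces us to sequences with $\alpha(p)\to\alpha$ and $\rho_\phi\to\rho$. Cover the cut $Q\cap\{q^{(1)}=2D/3\}$ to within $n^{-1/(d-1/2)}=o(n^{-1/d})$ by $o(n)$ extra points.

A segment from a point of $Q$ to an agent on the other side crosses the cut. So if each side is served only by its own agents and the extra points, distances increase by at most $o(n^{-1/d})$. Apply the triangle inequality in $L^2$ and Theorem II.1 on each side. With $r=\rho(A)$, this gives
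$$\liminf G_n\ge\Psi(\alpha):=r^{1+2/d}\alpha^{-2/d}+(1-r)^{1+2/d}(1-\alpha)^{-2/d},$$
where $\Psi(0)=\Psi(1)=\infty$. We have $\Psi(r)=1$, $\Psi'(r)=0$, and $\Psi''\ge\frac2d(r^2+(1-r)^2)\ge1/d$. Together with (3), this proves (13).

For (14), normalize $\phi=\rho_\phi^{1+2/d}$ and add an $R_n$-net to $p$. This lowers the cost by at least $1/C$ times the left side of (14). The net has at most $\delta n$ points, so the new cost is at least $H^*_{\lfloor(1+\delta)n\rfloor}\ge(1-2\delta)H_n^*$ for large $n$. Finally, $H_n^*\le Cn^{-2/d}$. ∎

Next, consider two executions $p^0,p^1$ of one law from the same initial configuration. Suppose their densities agree outside $S\times(t_0,\infty)$. An agent becomes *informed* at the first round at which its two records differ. Up to and including that time, its position is the same in both executions.

**Lemma V.2.** *Suppose agent $i$ becomes informed at round $t$. Then $t>t_0$, and for some $b\in\{0,1\}$ the cell $V_i(p^b(t))$ meets either $S$ or the cell $V_j(p^b(t))$ of an agent $j$ informed at an earlier round.*

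*Proof.* The executions coincide up to $t_0$, so $t>t_0$. Suppose the second claim fails. Then every neighbor of $i$ in either execution has the same position and sends the same message in both.

By (2), the cell of $i$ in one execution is cut out by agents that are present, at the same places, in the other. So each of the two cells contains the other. The neighbors are exactly the agents that tie with $i$ somewhere in this common cell, so they agree too. The cell misses $S$, so $i$ observes the same density. Its two records are thus equal, a contradiction. ∎

**Theorem V.3.** *If $v\ge w$, then $\liminf_{n\to\infty}\mathcal E_n^{\rm av}\ge\Delta/C$.*

*Proof.* We may assume $\lambda>0$. Let $\tau=\kappa\sqrt\Delta$, where the small constant $\kappa$ is fixed at the end. Since $\sqrt\Delta\le1/w$, we can require $\tau\le1$.

Divide time into windows $I=[t_0,t_0+\tau]$, and consider the densities
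$$\phi(q,t)=\big(1+a(t)\,(D/3-q^{(1)})_+\big)^{1+2/d}.$$
On each window, either $a=0$ (choice 0) or $a(t)=\kappa_0\min\{t-t_0,\,t_0+\tau-t\}$ (choice 1). By (4), there is $\kappa_0>0$, depending only on $Q,L,w$, for which every sequence of choices gives a member of $\mathcal D$.

The two choices differ only on $S$. After normalization, however, $\rho_t^0(A)-\rho_t^1(A)\ge a(t)/C$. Hence there is $\kappa_1\in(0,1]$, independent of $\tau$, such that $\delta=\kappa_1\tau^2$ satisfies
$$\frac1\tau\int_I\frac1{4d}\big(\rho_t^0(A)-\rho_t^1(A)\big)^2dt\ge2\delta. \tag{15}$$

Fix a law, an initial configuration, and the choices before $I$. Let $e^0,e^1$ be the excesses of the two continuations. We claim that, for large $n$ and regardless of what was fixed, it is impossible that
$$\int_I(e^0+e^1)\,dt\le\delta\tau. \tag{16}$$
Given the claim, we select the worse continuation in each successive window. This yields $\mathcal E_n^{\rm av}\ge\delta/2$, as required.

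Assume (16). If no informed agent visits $A$ during $I$ in either execution, then $\alpha(p^0)=\alpha(p^1)$ on $I$. In that case (13) and (15) contradict (16). So some informed agent visits $A$.

Trace its information back with Lemma V.2. We obtain agents $i_1,\dots,i_m$, informed at rounds $t_1<\dots<t_m$ in $I$, along with executions $b_k$ and points $z_k\in Q$. Here $m\le\tau/\epsilon+1$ and $z_1\in S$. The closed ball about $z_k$ of radius
$$r_k=\operatorname{dist}(z_k,p^{b_k}(t_k))$$
contains agent $i_k$ at time $t_k$. For $k>1$, it also contains agent $i_{k-1}$ in execution $b_k$.

Join consecutive balls by the trajectories of these agents, and continue along the trajectory of $i_m$ to $A$. The trajectory pieces have total length at most $v\tau$. Projecting onto the first axis gives
$$D/3\le v\tau+\text{length of the projection of the union of the balls}. \tag{17}$$
The balls with $r_k<4R_n$ contribute at most $8R_nm$. This is $o(1)$, because $m=O(n^\gamma)$ and $\gamma<1/d$.

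A larger hole takes time to open and close. For each ball with $r_k\ge4R_n$, consider the cylinder
$$\mathcal C_k=\{(q,t)\in Q\times I:\ \|q-z_k\|\le r_k/4,\ |t-t_k|\le r_k/(4v)\}.$$
On $\mathcal C_k$ we have $\operatorname{dist}(q,p^{b_k}(t))-R_n\ge r_k/4$.

Select a disjoint subfamily $\mathcal J$ of these cylinders greedily, in order of decreasing radius. Each discarded cylinder meets a selected one that is at least as large. The selected balls, with doubled radii, therefore cover all the large balls. Integrating (14) over $I$ in both executions, and using (1) and (16), we get
$$\sum_{k\in\mathcal J}r_k^{d+2}\min\{r_k/v,\tau\}\le C\delta\tau\,n^{-2/d}.$$
In particular the radii tend to zero, so for large $n$,
$$\sum_{k\in\mathcal J}r_k^{d+3}\le Cv\tau^3n^{-2/d}.$$
By Hölder's inequality, $\sum_{\mathcal J}r_k\le C(m^{d+2}v\tau^3n^{-2/d})^{1/(d+3)}$. Since $m^{d+2}n^{-2/d}=(mn^{-\gamma})^{d+2}$, inequality (17) becomes
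$$\frac D3\le v\tau+C\Big(\frac{v\tau^{d+5}}{\lambda^{d+2}}\Big)^{1/(d+3)}+o(1)\le\kappa+C\kappa^{(d+5)/(d+3)}+o(1).$$
This is false for small $\kappa$, which proves the claim. ∎

If each round allows a fixed number of consecutive exchanges, the bound on $m$ is multiplied by that number and nothing else changes. The theorem therefore also applies to sampled, speed-limited versions of the multi-hop laws of [1], [3].

The cells of a global minimizer have diameter $O(n^{-1/d})$ [17]. Laws that preserve this feature need much more communication.

**Corollary V.4.** *Fix $v$ and $K$. Consider laws that, from some initial configurations and for every $\phi\in\mathcal D$, keep $\operatorname{dist}(q,p(t))\le Kn^{-1/d}$ for all $q$ and $t$. If their worst-case average excess tends to zero, then $\epsilon_nn^{1/d}\to0$.*

*Proof.* Suppose $\epsilon_nn^{1/d}\ge\lambda'>0$ along a subsequence. In the preceding proof, (17) now gives $D/3\le v\tau+2K\tau/\lambda'+o(1)$. This fails for a small fixed $\tau$, so the average excess is at least $\kappa_1\tau^2/2$. ∎

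## VI. 1-Hop Distributed Implementation via Travelling Holes

In this section we match Theorem V.3. By Corollary V.4, the formation must contain large holes. We open each hole only when a message is due to cross it.

### A. Sending a Message Across a Travelling Hole

Fix a segment $[y,y']$ in the interior of $Q$, a speed $U\ge4v$, and a starting time $t_*$. The associated *track* is the space-time segment traced by a point that leaves $y$ at time $t_*$ and moves to $y'$ at speed $U$.

Let $m=\lceil\|y'-y\|/(U\epsilon)\rceil$. Place stationary *relays* at equally spaced points $y_0=y,\dots,y_m=y'$.

**Lemma VI.1.** *Let $0<\lambda<\infty$. Suppose each agent knows its own nominal trajectory in advance. Suppose also that, on a fixed open time interval containing the track, the nominal speeds are at most $w'<v$ and every point of $Q$ is within $Kn^{-1/d}$ of a nominal position. For large $n$, the agents can deviate, at speed at most $v$, so that:*

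*(i) a message passes from $y$ to $y'$ during the first $m$ rounds after $t_*$;*

*(ii) all deviations have size $o(1)$ and occur within space-time distance $o(1)$ of the track;*

*(iii) at each time and for every $\rho\in\mathcal K$, the value $G_n(\cdot,\rho)$ increases by at most*
$$C\Big(\frac v{v-w'}\Big)^{d+2}\frac{U^{d+3}\lambda^{d+2}}v .$$

*For finitely many disjoint tracks, the transmissions can run together and these bounds add.*

*Proof.* Let $\ell$ be the relay spacing and $v_s=v-w'$. For large $n$, we have $3v\epsilon\le\ell\le U\epsilon$. Thus $\ell\to0$ and $\ell n^{1/d}\to\infty$. Let $t_1,\dots,t_m$ be the rounds in (i), and let $\mathbb B_k$ be the open ball with diameter $[y_{k-1},y_k]$. Fix a unit vector $\omega$ orthogonal to the segment.

An agent deviates only if its nominal position at some $t_k$ lies in $\mathbb B_k$. It takes the first such $k$ and adds to its trajectory the displacement
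$$\big(2\ell-v_s|t-t_k|\big)_+\,\omega. \tag{18}$$
Its speed remains at most $v$, it stays in $Q$, and (ii) holds. The relays of this segment do not move.

We check that this agent avoids $\mathbb B_{k'}$ at time $t_{k'}$, for every $k'$. If $|k'-k|\ge2$, its coordinate along the segment has changed since $t_k$ by at most $|k'-k|\ell/3<(|k'-k|-1)\ell$. This is too little to reach $\mathbb B_{k'}$. If $|k'-k|\le1$, its distance from the line is at least $2\ell-\ell/2-\ell/3>\ell/2$.

Hence $\mathbb B_k$ is empty at time $t_k$. Its center lies in the cells of both $y_{k-1}$ and $y_k$, so these relays are neighbors. This proves (i).

Fix a time $t$ and put $R=3\ell v/v_s$. The indices $k$ for which (18) is nonzero satisfy $|t-t_k|<2\ell/v_s$. The centers of their balls lie on a segment $\Sigma$ of length at most $4\ell^2/(v_s\epsilon)$. Every displaced agent has its nominal position within $R$ of $\Sigma$.

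For large $n$, $Kn^{-1/d}\le R$. So a point $q$ farther than $2R$ from $\Sigma$ has an undisplaced nearest nominal agent. If $q$ is within $2R$ of $\Sigma$, the same applies to $q+5R\omega\in Q$, and $q$ is within $6R$ of an undisplaced agent. Since $R\le\ell^2/(v_s\epsilon)$, the cost grows by at most
$$CR^2\cdot R^{d-1}\frac{\ell^2}{v_s\epsilon}\le C\Big(\frac v{v_s}\Big)^{d+2}\frac{U^{d+3}\epsilon^{d+2}}v .$$
Multiplying by $n^{2/d}/Z$ gives (iii).

The argument involves only agents within $o(1)$ of the track. Disjoint tracks are a positive distance apart, so they do not interact for large $n$. ∎

### B. The Distributed Law

The agents will share a coarse picture of the density with delay $O(\tau)$. Each of them then computes the same plan from Proposition IV.1 and follows its own part. The delay costs $O(\tau^2)$, and shortening it requires faster holes.

**Theorem VI.2.** *Let $v\ge w$, $\epsilon_n\to0$, $\tau>0$, and $0<\eta<\min\{\tau,1/4\}$. Let $w'$ be given by Proposition IV.1. If $0<\lambda<\infty$, there are distributed laws and a time $T_0$, independent of $n$, such that*
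$$e(p(t),\phi_t)\le C\Big[\eta+\tau^2+\Big(\frac v{v-w'}\Big)^{d+2}\frac{\lambda^{d+2}}{v\tau^{d+3}}\Big]+o(1), \tag{19}$$
*uniformly over $\phi\in\mathcal D$, $p(0)$ and $t\ge T_0$. If $\tau=1/v$, the same holds for every $\lambda\in[0,\infty]$, without the last term in brackets. The number of density samples in a message is bounded independently of $n$.*

*Proof.* Take $s,\beta,X$ from Proposition IV.1. Let $\iota\in(0,\eta)$ be a small number, fixed in Step 3.

*Step 1: roles.* Let $J\ge0$ be the least integer with $2^{-J}\le8v\tau$. Note that $J=0$ when $\tau=1/v$. By perturbing nets, choose disjoint sets $Y_0,\dots,Y_J$ in the interior of $Q$ such that:

- $|Y_0|=1$ and $|Y_j|\le C2^{jd}$;
- every point of $Q$ is within $D2^{-j}$ of $Y_j$;
- no three of the chosen points are collinear.

Join each point of $Y_j$, $j\ge1$, to a nearest point of $Y_{j-1}$. This gives a tree. Assign to its level-$j$ edges the speed
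$$U_j=2^{-jd/(d+3)}/\tau .$$
Then $U_j\ge2^{-J}/\tau>4v$, and crossing such an edge takes time at most $2D\tau\,2^{-3j/(d+3)}$.

Roles are assigned by identifier. One *hub* stands at each vertex of the tree, and relays stand along each edge, with the hubs as end relays. *Samplers* stand on an $\iota$-net. These agents number $o(n)$. At most $\eta n$ *couriers* have their posts on a $2D(\eta n)^{-1/d}$-net. The remaining $n'\ge(1-2\eta)n$ agents are *workers*, and Proposition IV.1 is applied to them.

Initially, all agents travel straight to their posts, the workers to $X(1/|Q|)$. This takes time at most $D/v$, after which we restart the clock. At the first round after each time $ms$, $m\ge0$, each sampler reads $\phi$ at its own position.

*Step 2: communication.* Time is divided into epochs of length $T$. At every round, each agent broadcasts all the samples it knows from the current epoch and the four preceding ones. An epoch has four phases.

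1. All agents rest for time $\beta s$.
2. Each courier goes to a nearest hub of $Y_J$ and waits there. The trip takes at most $8D\tau$, and we allow $(8D+1)\tau$.
3. Messages go up the tree and then down, one level at a time, by Lemma VI.1. In each direction, level $j$ has a slot of length $(2D+1)\tau\,2^{-3j/(d+3)}$.
4. The couriers wait for time $\tau$ and return to their posts.

The slot lengths form a geometric series, so we can take $T\le C\tau$ to be a multiple of $s$. Two edges meet in at most one point. Generic starting times therefore make the tracks of a level disjoint and interior to their slot.

Couriers are nominally at rest in phase 3. Step 3 shows that the workers know their nominal paths for the whole epoch by the end of phase 1. The hypotheses of Lemma VI.1 thus hold.

In phase 1, the workers occupy a configuration $X(\mu)$. By Proposition IV.1(i) and the spacing of the other roles, every ball of radius $n^{-1/d}$ holds a bounded number of agents. By (2), each agent is a bounded number of hops from a courier, with the bound independent of $n$. Since $\epsilon\to0$, phase 1 lets every agent exchange its samples with a courier.

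Phases 2–4 pool the samples of all couriers. It follows that, by the end of phase 1 of the epoch $[kT,(k+1)T]$, all agents know all samples with $(k-3)T\le ms\le(k-2)T$.

*Step 3: the common plan.* Let $\varphi_{z,m}$ be the $m$th reading of the sampler posted at $z$. Define
$$\hat\phi_m(q)=\min_z\varphi_{z,m}\exp(L\|q-z\|),\qquad\hat\rho_m=\rho_{\hat\phi_m}\in\mathcal K .$$
Each reading is taken within $o(1)$ of $(z,ms)$. By (5), $\|\hat\rho_m-\rho_{ms}\|_\infty\le C\iota$ for large $n$. Put
$$m_0=3T/s,\qquad b_m=\min\{1,\iota(m-m_0)_+\},\qquad\mu_m=\frac{1-b_m}{|Q|}+b_m\,\hat\rho_{m-m_0}\in\mathcal K,$$
where the last term is absent when $b_m=0$.

For $m\ge m_0$, the densities $\mu_m$ and $\mu_{m+1}$ are within $C\iota$, in the uniform norm, of
$$\frac{1-b_m}{|Q|}+b_m\,\rho_{(m-m_0)s}\qquad\text{and}\qquad\frac{1-b_m}{|Q|}+b_m\,\rho_{(m+1-m_0)s},$$
respectively. By (6), these two mixtures are within $ws$ in $W_\infty$. By (4), $W_\infty(\mu_m,\mu_{m+1})\le ws+C\iota$. For $m<m_0$ the two densities coincide. We fix $\iota$ so that $C\iota\le\beta s$.

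On $[ms,(m+1)s]$, the workers nominally follow the path of Proposition IV.1(ii) from $X(\mu_m)$ to $X(\mu_{m+1})$. The path is selected by a rule common to all agents, and each worker keeps track of its label under the permutations. By Step 2, every $\mu_m$ needed in an epoch is known before the first pause of that epoch ends. By induction on the epochs, the law is well defined.

*Step 4: cost.* After a time independent of $n$, we have $b_m=1$. Then $\|\mu_m-\rho_t\|_\infty\le C(\iota+\tau)$ for $t\in[ms,(m+1)s]$. By (8), the nominal workers alone give
$$G_n\le(n/n')^{2/d}\big(1+\eta+C(\iota+\tau)^2\big)\le1+C(\eta+\tau^2).$$
At most $C2^{jd}$ tracks are active in a level-$j$ slot, and $2^{jd}U_j^{d+3}=\tau^{-(d+3)}$. Lemma VI.1(iii) and (3) now give (19). When $J=0$ there are no tracks or relays, and we have used only $\epsilon\to0$. ∎

### C. The Sharp Separation

Combining the two bounds gives our main result.

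**Theorem VI.3.** *Let $d\ge2$, $v\ge w$ and $\epsilon_n\to0$, in the model of Section III.*

*(i) Each of $\mathcal E_n^{\rm av}\to0$ and $\mathcal E_n^{\max}\to0$ holds if and only if*
$$\epsilon_n=o\big(n^{-2/(d(d+2))}\big).$$

*(ii) If $v\ge2w$ and the limit $\lambda$ in (7) exists, then*
$$\frac\Delta C\le\liminf_{n\to\infty}\mathcal E_n^{\rm av}\le\limsup_{n\to\infty}\mathcal E_n^{\max}\le C\Delta,$$
*with $C$ depending only on $Q,L,w$.*

*Proof.* If $\epsilon_nn^\gamma\not\to0$, apply Theorem V.3 along a subsequence with $\lambda>0$. Neither quantity then tends to zero.

Suppose $\epsilon_nn^\gamma\to0$, and fix $\lambda'>0$. Using only every $\lceil\lambda'n^{-\gamma}/\epsilon_n\rceil$-th round gives (19) with $\lambda'$ in place of $\lambda$. The speed $w'$ does not depend on $\lambda'$. Let $\lambda'\to0$, then $\eta\to0$, then $\tau\to0$. This proves (i), and also (ii) for $\lambda=0$.

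The lower bound in (ii) is Theorem V.3. For the upper bound with $\lambda>0$, note that $v/(v-w')\le2$, and apply Theorem VI.2 with $\tau=\sqrt\Delta$. Either $\tau=1/v$, or $\lambda^{d+2}/(v\tau^{d+3})=\tau^2$. In both cases, letting $\eta\to0$ gives the bound $C\Delta$. ∎

Part (i) includes the case $v=w$. By Theorem IV.2, the class $\mathcal D$ then contains every density satisfying (5) that a centralized planner with the same speed limit can cover with vanishing excess.

**Example VI.4.** The moving Gaussians simulated in [1] are log-Lipschitz on their domains, so they belong to $\mathcal D$ for suitable $L$ and $w$. In the plane, Theorem VI.3(ii) gives a worst-case limiting excess over this class of order $\min\{v^{-2},(\epsilon^4n/v)^{2/7}\}$.

The table compares three scales for the communication rate $1/\epsilon$. The last row concerns the fast dynamics of [1], whose matrix is $(I-\partial c/\partial p)^\top(I-\partial c/\partial p)/\epsilon$. By Lemma A.2, its slowest mode at a global minimizer has a time constant of order at least $\epsilon n^{4/d}$.

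| Scale of $1/\epsilon$ | General $d$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Sharp threshold over all laws (Theorem VI.3) | $n^{2/(d(d+2))}$ | $n^{1/4}$ | $n^{2/15}$ |
| Must be exceeded if all cells stay small (Corollary V.4) | $n^{1/d}$ | $n^{1/2}$ | $n^{1/3}$ |
| Needed for a bounded time constant in the fast dynamics of [1] | $n^{4/d}$ | $n^2$ | $n^{4/3}$ |

## VII. Conclusions

For large teams of point agents and log-Lipschitz densities, we have found the speed and the communication rate needed for asymptotically optimal time-varying coverage. The agents must match the $W_\infty$ speed of the normalized density $\phi^{d/(d+2)}$. The number of rounds per unit time must grow faster than $n^{2/(d(d+2))}$. Together, these conditions suffice. Reaching the threshold requires leaving the optimal configuration on a vanishing part of the domain, so that long links can form.

The laws constructed here establish a limit of performance, and we have not estimated the team size at which they become effective. It remains open whether anonymous, asynchronous, or collision-avoiding agents can attain the same threshold.

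## Appendix

**Lemma A.1.** *Let $\nu,\nu'$ be probability measures on $Q$, with $\nu(E)\ge b|E|$ for all Borel $E\subset Q$. Let $0<r\le D$. If $\nu'(E)\le\nu(E)+b|Q|(r/D)^d$ for all such $E$, then $W_\infty(\nu,\nu')\le2r$.*

*Proof.* We verify Strassen's condition for a nonempty closed $E\subset Q$. It is immediate if $E^{2r}\supset Q$. Otherwise, by connectedness, some $q\in Q$ is at distance exactly $r$ from $E$. Then $\mathbb B(q,r)\subset E^{2r}\setminus E$, and (1) gives $\nu(E^{2r})\ge\nu(E)+b|Q|(r/D)^d\ge\nu'(E)$. ∎

**Lemma A.2.** *Fix a positive $C^2$ density $\phi$. Let $p\in Q^n$ be a global minimizer at which the centroid map $c$ is differentiable, and put $P=I-\partial c/\partial p$. Then $\lambda_{\min}(P^\top P)=O(n^{-4/d})$, with a constant depending only on $Q$ and $\phi$.*

*Proof.* We have $\nabla_{p_i}H=2m_i(p_i-c_i)$ [2], and $p=c$ at the minimizer. The Hessian is therefore $2\operatorname{diag}(m_iI)P$, and it is symmetric and positive semidefinite.

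Fix a nonzero smooth vector field $g$ with compact support in the interior of $Q$, and let $F_u=\mathrm{id}+ug$. For small $u$, assigning the region $F_u(V_i)$ to the point $F_u(p_i)$ gives
$$H(F_u(p),\phi)\le\sum_i\int_{V_i}\|F_u(q)-F_u(p_i)\|^2\,\phi(F_u(q))\det DF_u(q)\,dq,$$
with equality at $u=0$. Since $g$ is Lipschitz, the second derivative of the right side at $0$ is $O(H_n^*)=O(n^{-2/d})$. This bounds the Hessian in the direction $(g(p_i))_i$.

Moreover, $\sum_im_i\|g(p_i)\|^2\to\int\|g\|^2\phi>0$. By the Rayleigh principle for the mass-weighted inner product, $P$ has an eigenvalue of size $O(n^{-2/d})$. Evaluating the quadratic form of $P^\top P$ on its eigenvector proves the claim. ∎

## References

[1] B. Bao, J. Cortés, and S. Martínez, "Distributed time-varying coverage control via singular perturbations," arXiv:2512.02163, 2025.

[2] J. Cortés, S. Martínez, T. Karatas, and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robot. Autom.*, vol. 20, 2004.

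[3] S. G. Lee, Y. Diaz-Mercado, and M. Egerstedt, "Multirobot control using time-varying density functions," *IEEE Trans. Robot.*, vol. 31, 2015.

[4] J. Kennedy, A. Chapman, and P. M. Dower, "Generalized coverage control for time-varying density functions," in *Proc. European Control Conference*, 2019.

[5] J. Keene, C. Manzie, A. Chapman, and P. M. Dower, "Time-varying coverage via diffeomorphic coverage control," arXiv:2611.20489, 2026.

[6] B. Després and B. Geshkovski, "A Lloyd-stabilized Voronoï particle method," arXiv:2609.28135, 2026.

[7] S. Martínez, F. Bullo, J. Cortés, and E. Frazzoli, "On synchronous robotic networks, Parts I and II," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[8] N. E. Leonard and A. Olshevsky, "Nonuniform coverage control on the line," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[9] P. Jacquet, B. Mans, and G. Rodolakis, "Information propagation speed in mobile and delay tolerant networks," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

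[10] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics 1730. Springer, 2000.

[11] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, 1992.

[12] W. Zhao, M. Ammar, and E. Zegura, "A message ferrying approach for data delivery in sparse mobile ad hoc networks," in *Proc. ACM MobiHoc*, 2004.

[13] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[14] P. Bose and P. Morin, "Online routing in triangulations," *SIAM J. Comput.*, vol. 33, 2004.

[15] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[16] N. García Trillos and D. Slepčev, "On the rate of convergence of empirical measures in ∞-transportation distance," *Canad. J. Math.*, vol. 67, 2015.

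[17] P. M. Gruber, "Optimum quantization and its applications," *Adv. Math.*, vol. 186, 2004.
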